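# Rank Buys Examples: The Sample Complexity of Morpho, LoRA and Other Adapters of a Linear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

High-rank adapters such as Morpho are usually motivated by the matrices they can represent. We show that rank also governs how many examples an adapter needs. We study a linear update learned from examples that each reveal $K$ linear measurements of its output. For every polynomially parameterized adapter, a generic target is identified by $\lceil\rho+P/K\rceil$ generic noiseless examples, up to a logarithmic factor that cannot be removed in general. Here $P$ is the dimension of the adapter, and its *load* $\rho$ is its largest number of degrees of freedom per output direction.

For $N\times N$ weights and $r\le\sqrt N$, rank-$r$ LoRA and the $r\times r$ Morpho adapter have the same dimension, but their loads are $N$ and $N/r+r-1$. These are the exact identification thresholds when the whole output is observed. At the same budget, no fully connected product of two sparse factors improves on Morpho by more than a factor of two.

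For isotropic Gaussian examples, we prove an oracle inequality for one pass of SGD on Morpho from a small random initialization. On well-conditioned Morpho targets, it gives any fixed accuracy at the optimal sample size, up to polylogarithmic factors. SGD on LoRA or on the full matrix needs $\Omega(N)$ examples for every nonzero target.

## 1 Introduction

Parameter-efficient fine-tuning restricts the update of a pretrained weight to a small family of matrices. Low-rank adaptation (LoRA) [2] is the usual choice. Nguyen and Tong [1] proposed the Morpho family, a rectangular form of Monarch matrices [3], and reported gains over LoRA and sometimes over full fine-tuning. They left open when a high rank is beneficial and how the sparse structure can improve generalization.

**Equal budgets, unequal ranks.** With $2Nr$ trainable entries, LoRA reaches rank $r$ and Morpho reaches rank $r^2$. Yet the two families have exactly the same dimension, $r(2N-r)$. The higher rank does not supply more degrees of freedom.

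**Parameter counts miss the difference.** Statistical bounds for adapters typically take the form "parameters over examples" [5], which treats the two families alike. But a vector-valued label supplies many equations at once. How many of them are informative depends on the shape of the family.

We determine this dependence for an adapted linear layer. The outcome for $N\times N$ weights, $r\le\sqrt N$, a generic target in each family and generic noiseless examples is as follows.

| Adapter | Dimension | Rank | Examples, whole output observed (exact) | Examples, $K$ outputs observed (up to $O(\log N)$) |
|---|---|---|---|---|
| Full matrix | $N^2$ | $N$ | $N$ | $N+N^2/K$ |
| LoRA | $r(2N-r)$ | $r$ | $N$ | $N+Nr/K$ |
| Morpho | $r(2N-r)$ | $r^2$ | $N/r+r-1$ | $N/r+Nr/K$ |

For $N=4096$ and $r=16$, the exact thresholds are 4096 for LoRA and 271 for Morpho.

We make three contributions.

**(1)** We characterize, up to a logarithm, the generic identification threshold of every polynomial adapter (Theorem 3.1).

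**(2)** When the whole output is observed, we find Morpho's threshold exactly and show that it is within a factor of two of the best among fully connected sparse two-factor adapters (Theorems 3.3 and 3.5).

**(3)** For isotropic Gaussian examples, we show that plain SGD realizes this advantage up to polylogarithmic factors. The guarantee allows label noise and targets outside the Morpho family (Theorems 3.6 and 3.7).

## 2 Methodology

### 2.1 Adapters and Morpho Matrices

An *adapter* is a nonconstant polynomial map $\theta\mapsto\Phi(\theta)\in\mathbb R^{M\times N}$. This covers LoRA, Kronecker and Hadamard products, tensor chains, and products of sparse factors of any depth.

Let $M=hm$ and $N=rs$. Up to a fixed permutation of its rows, a Morpho matrix with configuration $(n_1,m_2)=(r,h)$ is an $h\times r$ grid of blocks [1, 3]:
$$
\Delta_{jk}=u_{jk}v_{jk}^\top,\qquad u_{jk}\in\mathbb R^m,\quad v_{jk}\in\mathbb R^s .
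$$
The $u_{jk}$ form the left factor and the $v_{jk}$ form the right factor. We set the fixed scaling factor to one. There are $q=hr$ blocks, and the family has dimension $q(m+s-1)$.

We call the $m\times N$ matrix $\Delta_j=[\Delta_{j1},\dots,\Delta_{jr}]$ a *strip*, and we split other matrices in the same way. A Morpho matrix is *nondegenerate* if every $v_{jk}$ is nonzero and $u_{j1},\dots,u_{jr}$ are linearly independent for every $j$. This is the generic case when $m\ge r$.

### 2.2 Learning from Examples

An example for a target $W$ is a triple $(x,J,y)$ with
$$
y=JWx+\nu_0\,\xi .
$$
Here $x\in\mathbb R^N$ is the input, $J\in\mathbb R^{K\times M}$ is a known readout, and $\xi$ is independent standard Gaussian noise. The readout models the linearization of the frozen layers that follow the adapter. We also allow *direct observation*, $J=I$, and write $K=\infty$ for this case.

Examples are i.i.d., and we use two distributional assumptions.

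- They are *generic* if $\nu_0=0$ and $(x,J)$ has a density. Under direct observation, only $x$ needs a density.
- They are *Gaussian* if $x\sim\mathcal N(0,I)$ and, for finite $K$, the entries of $J$ are independent $\mathcal N(0,1/K)$ variables, independent of $x$.

For a target $\Phi(\theta^*)$, let $n^*$ be the least number of generic examples with which, almost surely, no other matrix in the image of $\Phi$ is consistent.

### 2.3 The Load of an Adapter

For a linear space $T$ of $M\times N$ matrices and a subspace $U\subseteq\mathbb R^M$, let $T_U$ be the set of matrices in $T$ whose columns lie in $U$.

**Definition 2.1.** The *load* of $T$ is
$$
\rho(T)=\max_{U\ne0}\frac{\dim T_U}{\dim U}.
$$
The load of an adapter at $\theta^*$ is the load of $T=\operatorname{im}d\Phi(\theta^*)$, and its dimension is $P=\dim T$.

Always $P/M\le\rho\le N$. Taking $U$ to be the column space of the target shows where rank enters: the load is at least the number of degrees of freedom that preserve this column space, divided by the rank.

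## 3 Theoretical Analysis of Sample Complexity

All proofs are in Appendix A. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 3.1 A Law for Every Adapter

**Theorem 3.1 (Identification threshold).** *For every adapter and Lebesgue-almost every $\theta^*$, under generic examples,*
$$
\max\Big\{\rho,\frac PK\Big\}\ \le\ n^*\ \le\ \Big(1+4\rho+\frac{4P}K\Big)\log P+2 .
$$
*The logarithm is necessary. There are linear adapters with arbitrarily large $P$ for which $\rho=1$ and, under direct observation, $n^*\ge\log_4P$.*

The lower bound counts equations. The upper bound says that, up to a logarithm, there is no other obstruction. It follows from an algorithmic argument, which under direct observation gives the following statement without any logarithm.

**Theorem 3.2 (Progress per example).** *Let $T\ne0$ be a linear space of load $\rho$, and consider noiseless Gaussian examples under direct observation. For every $\rho'>\rho$ there is an invertible $\Gamma$, depending only on $T$ and $\rho'$, with the following property. Give $T$ the norm $\|\Gamma\,\cdot\|_F$ and run SGD over $T$ on the loss $\frac12|\Gamma(\Delta x-y)|^2$, with step size $1/(1+2\rho')$. Then for every target $W\in T$,*
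$$
\mathbb E\|\Gamma(\Delta_n-W)\|_F^2\le\Big(1-\frac1{1+2\rho'}\Big)^n\|\Gamma(\Delta_0-W)\|_F^2 .
$$
*Conversely, for every invertible $\Gamma$ there is a nonzero Gaussian distribution of targets in $T$ on which every learner has $\mathbb E\|\Gamma(\hat\Delta-W)\|_F^2\ge(1-n/\rho)\,\mathbb E\|\Gamma W\|_F^2$.*

### 3.2 Exact Thresholds and Rank Regimes

**Theorem 3.3 (Morpho and LoRA).** *Consider generic examples under direct observation.*

*(a) At every nondegenerate Morpho target, $n^*=\rho=N/r+r-1$. From this many examples, the target is recovered by intersecting subspaces and solving linear systems.*

*(b) At every nonzero LoRA target, of any rank, $n^*=\rho=N$.*

Combining Theorems 3.1 and 3.3 shows when the quadratic rank is useful.

**Corollary 3.4.** *Let $M=N$ and $h=r\le\sqrt N$, and take a generic target in each family. Under generic examples, and up to factors $O(\log N)$,*
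$$
\frac{n^*_{\rm LoRA}}{n^*_{\rm Morpho}}\ \asymp\
\begin{cases}1,&K\le r,\\ K/r,&r\le K\le r^2,\\ r,&K\ge r^2.\end{cases}
$$

The advantage begins when the label dimension exceeds LoRA's rank, and it saturates when the label dimension reaches Morpho's rank.

### 3.3 Optimality among Sparse Factorizations

A *sparse two-factor adapter* is a product $BA$, of any inner dimension, in which each entry of each factor is either fixed at zero or a free parameter. It is *fully connected* if no entry of $BA$ vanishes identically.

**Theorem 3.5 (Optimality of Morpho).** *Consider a fully connected sparse two-factor adapter whose left factor has at most $rM$ free entries. Wherever all free entries are nonzero,*
$$
\rho\ge\max\{N/r,\ \sqrt N\}.
$$

Morpho's left factor has exactly $rM$ entries. For $r\le\min\{m,\sqrt N\}$, its generic load exceeds this bound by a factor less than $1+r^2/N\le2$.

### 3.4 Optimization Dynamics with Fewer Examples than Input Dimensions

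Identifiability does not imply that training succeeds. The usual route through restricted isometry is closed here. The Morpho family contains every rank-one matrix, so for $n<N$ it contains a nonzero matrix that vanishes on all training inputs.

Let $W$ be *any* $M\times N$ matrix, scaled so that $\|W_{jk}\|\le1$ for all blocks. Let $\Delta^*$ be a best Morpho approximation of $W$, which keeps the top singular component of each block. Define
$$
\lambda=\max\{1,\max_j\|W_j\|\},\qquad \nu^2=\nu_0^2+\frac{q+\|W\|_F^2}K,
$$
$$
d=\lambda^2s+r+\max_j\|W_j\|_F^2+\nu^2(m+s).
$$
We use the form of initialization in [1], namely $u_{jk}=0$ and independent $v_{jk}\sim\mathcal N(0,\alpha^2I)$. We then make one pass of SGD over $n$ examples on the loss $\frac12|J\Delta x-y|^2$. Each step uses one example and updates both factors with step size $\eta$.

**Theorem 3.6 (One pass of SGD).** *There are absolute constants $C_\alpha,C_\eta,C_n,C'$ such that the following holds for Gaussian examples. Let $0<\varepsilon\le1$ and $\ell=\log(MNnd)$, and suppose*
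$$
n\ge C_n\,\ell^8\varepsilon^{-10}\,d,\qquad \alpha=e^{-C_\alpha\ell/\varepsilon},\qquad \eta=\frac{C_\eta\ell}{\varepsilon^2n}.
$$
*Then, with probability at least $1-e^{-\ell}$, the final iterate $\hat\Delta$ satisfies:*

*(a) $\|\hat\Delta-W\|_F^2\le\|\Delta^*-W\|_F^2+\varepsilon q$.*

*(b) If the two largest singular values of every block differ by at least $\varepsilon$, then*
$$
\|\hat\Delta-\Delta^*\|_F^2\le C'\,\ell^8\varepsilon^{-10}\,q\,\frac dn .
$$

For a block with one row or one column, the second singular value is taken to be zero.

**Implication.** Let $M=N$, $h=r\le\sqrt N$ and $\nu_0=0$. Let $W$ be a Morpho matrix with unit vectors $v_{jk}$ and orthonormal $u_{j1},\dots,u_{jr}$ in each strip. Then $\|W\|_F^2=q$ and
$$
d=N/r+2r+4Nr/K.
$$
Part (b) with $\varepsilon=1$ gives relative squared error $O(\ell^8d/n)$. For $r=\sqrt N$ and direct observation, SGD learns a full-rank $N\times N$ update, which may be dense, from $\sqrt N\operatorname{polylog}N$ examples.

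### 3.5 Matching Lower Bounds

A learner is *rotation-equivariant* if replacing each input $x_i$ by $Ox_i$, for an orthogonal $O$, changes the law of its output from that of $\hat\Delta$ to that of $\hat\Delta O^\top$. SGD on a full matrix started at zero has this property, for any number of passes. So does SGD on LoRA started with $B=0$ and $A$ having i.i.d. centered Gaussian entries.

**Theorem 3.7 (Lower bounds).** *Consider $n\le N$ Gaussian examples, with any $\nu_0\ge0$.*

*(a) Let $T_0\ne0$ be a linear space of matrices with columns in $U$, and let $W$ be a centered isotropic Gaussian on $T_0$. Every learner satisfies*
$$
\mathbb E\|\hat\Delta-W\|_F^2\ge\Big(1-\frac{n\min\{K,\dim U\}}{\dim T_0}\Big)\mathbb E\|W\|_F^2 .
$$

*(b) For every fixed $W$, every rotation-equivariant learner satisfies $\mathbb E\|\hat\Delta-W\|_F^2\ge(1-n/N)\|W\|_F^2$.*

Part (a), with $T_0=U\otimes\mathbb R^N$, shows that no optimizer learns random LoRA targets from $o(N)$ examples. Part (b) applies to the targets of Section 3.4. Once $r$ and $K/r$ exceed a suitable power of $\log N$, there is a sample size at which SGD on Morpho has relative error $o(1)$, while SGD on LoRA or on the full matrix has relative error at least $1-o(1)$.

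## 4 Discussion on Separating the Effects of Rank, Topology and Gauge

Nguyen and Tong ask how the contributions of these three features can be told apart. For sample complexity, the results above separate them.

**i) Rank.** Fix a Morpho adapter with $m=s\ge r$, take $\nu_0=0$, and let $r_0$ divide $r$. In each strip choose $r_0$ orthonormal left vectors, and use each in $r/r_0$ blocks. Draw the right vectors independently from $\mathcal N(0,I/(2s))$. The strips then have rank $r_0$.

Theorem 3.7(a), with $\dim T_0=hN$ and $\dim U=hr_0$, shows that $\Omega(N/r_0+hN/K)$ examples are necessary. If $s\gg\log q$, all block norms lie in $[1/2,1]$ with high probability, so $\lambda^2\le r/r_0$. Theorem 3.6(b) then shows that this many examples suffice, up to polylogarithmic factors. Only the rank varies in this comparison.

**ii) Topology.** A block-diagonal adapter with blocks of width $w$ has load $w$, which can be smaller than Morpho's. It cannot connect different blocks. Theorem 3.5 gives the cost of full connectivity for two sparse factors.

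**iii) Gauge.** The threshold $n^*$ depends only on the family of matrices, so the gauge group does not affect it. The diagonal gauge does enter the analysis of SGD, where it keeps the two factors of each block balanced.

## 5 Related Work

**Theory of adapters.** Zeng and Lee [4] and Nguyen and Tong [1] study expressivity. The latter also show that Morpho can match any least-squares fit on at most $r$ generic inputs. Arunan J [5] gives minimax rates for LoRA that scale with the parameter count. Ferry, Monod and Yano [6] study linearized LoRA as a trace regression.

**Recovery from matrix-vector products.** The closest antecedent is matrix probing. Chiu and Demanet [7] show that random probes recover a matrix in a linear family with a well-conditioned basis of high-rank matrices. Halikias and Townsend [8] treat particular structures, and Otto [9] shows that generic probes are as good as chosen ones for linear families. The query-efficient algorithms in [10, 11] choose their inputs and also use the transpose, which training examples do not provide. We know of no earlier two-sided characterization for arbitrary polynomial families from passive examples.

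**Scaling and shrunk subspaces.** The load is a shrunk-subspace ratio of the kind used for noncommutative rank [15]. Lemma A.1 is a version of Forster's transform and operator scaling [12, 13], proved by the method of [14]. Our example for the logarithm uses the exterior-algebra spaces studied by Derksen and Makam [16].

**Training factorized models.** Le, Riccietti and Gribonval [17] analyze fixed-support landscapes when the whole target is known. Our SGD proof borrows small initialization as a spectral phase [18], anti-concentration of a random start in Oja's algorithm [19], and balancedness of factors [20]. The additional step is to control the operator norm of a whole strip along the trajectory, which is what permits $n\ll N$. Both arguments in Theorem 3.7 are standard, and part (b) follows [21, 22].

## 6 Conclusion

Up to a logarithm, the number of generic examples that identifies an adapted linear layer is determined by two quantities: degrees of freedom per label coordinate, and degrees of freedom per output direction. LoRA reduces only the first. Morpho reduces both, and on isotropic Gaussian data SGD benefits from the reduction.

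**Limitations.** We treat one linear layer with known readouts and report no experiments. The identification results compare each family on its own targets. The advantage concerns small samples and wide labels. It disappears when the noise term dominates $d$. Theorem 3.6 covers one pass of SGD with isotropic Gaussian inputs and small initialization. It does not cover Adam, and its exponents are not optimized.

**Future work.** Natural next questions are **(i)** repeated passes over the same examples, **(ii)** training with correlated inputs, and **(iii)** whether efficient algorithms reach the threshold of Theorem 3.1 for deeper factorizations.

## Appendix A. Extended Theoretical Discussion and Proofs

### A.1 The general law (Proof of Theorems 3.1 and 3.2)

For a Frobenius-orthonormal basis $E_1,\dots,E_P$ of $T$, put
$$
\Lambda(T)=\sum_aE_aE_a^\top .
$$
This matrix does not depend on the basis and has trace $P$. Extending a basis of $T_U$ to one of $T$ and taking the trace over $U$ gives $\dim T_U\le\|\Lambda(T)\|\dim U$. Hence $\rho(T)\le\|\Lambda(T)\|$.

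#### Step 1: Rescaling the output

**Lemma A.1.** *If $\rho'>\rho(T)$, there is an invertible $\Gamma$ with $\Lambda(\Gamma T)\preceq\rho'I$.*

*Proof.* For $\Omega\succ0$ let $G(\Omega)_{ab}=\operatorname{tr}(E_a^\top\Omega E_b)$, and set
$$
F(\Omega)=\rho'\log\det\Omega-\log\det G(\Omega)-\operatorname{tr}\Omega .
$$
We show that $F$ attains its maximum. Let $\Omega$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_M$ and orthonormal eigenvectors $o_i$. Define $f_{ik}\in\mathbb R^P$ by $(f_{ik})_a=(o_i^\top E_a)_k$. Then $G(\Omega)=\sum_{i,k}\gamma_if_{ik}f_{ik}^\top$.

For a set of $P$ pairs $(i,k)$, let $p_i$ count the pairs with first index $i$. Call the set *admissible* if $\sum_{i>j}p_i\le\rho(M-j)$ for all $j$. Select a basis of $\mathbb R^P$ greedily from the $f_{ik}$, in increasing order of $i$. The functionals with $i\le j$ have common kernel $T_{U_j}$, where $U_j=\operatorname{span}(o_{j+1},\dots,o_M)$. So this basis has $\sum_{i>j}p_i=\dim T_{U_j}$ and is admissible.

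The largest squared determinant of an admissible set is therefore a positive continuous function of $(o_i)$. By compactness it is at least some $c>0$. By Cauchy–Binet, $\det G(\Omega)\ge c\prod_i\gamma_i^{p_i}$ for some admissible set. Summation by parts gives
$$
\sum_ip_i\log\frac{\gamma_1}{\gamma_i}=\sum_{j<M}\log\frac{\gamma_j}{\gamma_{j+1}}\sum_{i>j}p_i\le\rho\sum_i\log\frac{\gamma_1}{\gamma_i}.
$$
Consequently
$$
F(\Omega)\le-\log c+(\rho'-\rho)\sum_i\log\gamma_i+(\rho M-P)\log\gamma_1-\sum_i\gamma_i .
$$
Since $\rho M\ge P$, the right side tends to $-\infty$ if any eigenvalue tends to $0$ or $\infty$. So a maximizer exists, and it satisfies
$$
\rho'\Omega^{-1}-\sum_{a,b}(G^{-1})_{ab}E_aE_b^\top-I=0.
$$
Multiplying on both sides by $\Gamma=\Omega^{1/2}$ gives $\Lambda(\Gamma T)=\rho'I-\Omega$. ∎

#### Step 2: Contraction

Replace $T$ by $\Gamma T$, so that $\Lambda=\Lambda(T)\preceq\rho'I$. Let $\Pi$ be the orthogonal projection onto $T$, and let $H=J^\top J$. On a noiseless Gaussian example, SGD maps the error $D\in T$ to $D-\eta\Pi(HDxx^\top)$. The gradient has mean $D$, and its coordinates are $x^\top E_a^\top HDx$. For every square matrix $S$,
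$$
\mathbb E(x^\top Sx)^2\le(\operatorname{tr}S)^2+2\|S\|_F^2.
$$

For $H=I$, the second moment of the gradient is therefore at most $\|D\|_F^2+2\operatorname{tr}(D^\top\Lambda D)\le\kappa\|D\|_F^2$, where $\kappa=1+2\rho'$.

For finite $K$, Gaussian fourth moments give, for symmetric $S$,
$$
\operatorname{Var}\operatorname{tr}(HS)=\frac2K\|S\|_F^2,\qquad \mathbb E[HSH]=\Big(1+\frac1K\Big)S+\frac{\operatorname{tr}S}KI. \tag{1}
$$
Apply the first identity to the symmetric part of each $DE_a^\top$, whose norm is at most $\|D\|_F$. Apply the second to $\Lambda$. The second moment of the gradient is then at most
$$
\Big(1+\frac{2P}K\Big)\|D\|_F^2+2\Big(2\rho'+\frac PK\Big)\|D\|_F^2=\kappa\|D\|_F^2,
$$
where now $\kappa=1+4\rho'+4P/K$.

In both cases, the step size $\eta=1/\kappa$ multiplies $\mathbb E\|D\|_F^2$ by at most $1-1/\kappa$. This proves the first part of Theorem 3.2. Its converse is Theorem 3.7(a), applied to $\Gamma T_U$ for a maximizing $U$.

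#### Step 3: Identification

Let $\mathcal E(\Delta)=(J_i\Delta x_i)_{i\le n}$. The nullity of $\mathcal E$ on $T$ takes its minimum value $k_n$ outside a proper algebraic set of examples. It therefore equals $k_n$ almost surely under every distribution with a density. Replacing $T$ by $\Gamma T$ does not change $k_n$.

The linear map that sends the initial SGD error to the final one fixes $\ker\mathcal E\cap T$ pointwise. Its squared Hilbert–Schmidt norm is thus at least $k_n$, and Step 2 gives $k_n\le Pe^{-n/\kappa}$. Letting $\rho'\downarrow\rho$, we obtain $k_{n_0}=0$ for
$$
n_0=\lfloor(1+4\rho+4P/K)\log P\rfloor+1 .
$$

Let $V$ be the complex Zariski closure of the image of $\Phi$. It is irreducible, and $P=\dim V$ for almost every $\theta^*$. For almost every choice of $n_0$ examples, the differential of $\mathcal E\circ\Phi$ has generic rank $P$. By the fibre dimension theorem, $\mathcal E|_V$ has finite fibres over a dense Zariski-open subset of the closure of its image. The real parameters that map outside this subset form a null set.

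By Fubini's theorem, for almost every $\theta^*$, almost surely only finitely many matrices in the family fit the first $n_0$ examples. One more example almost surely excludes each incorrect one. Hence $n^*\le n_0+1$.

For the lower bound, $\mathcal E$ has rank at most $nK$ on $T$ and at most $n\dim U$ on $T_U$. If $n<\max\{\rho,P/K\}$, it has a nonzero kernel on $T$. For almost every parameter and sample, $\mathcal E\circ\Phi$ has constant rank near $\theta^*$. Its level set through $\theta^*$ is then locally a manifold whose tangent space strictly contains $\ker d\Phi(\theta^*)$. So $\Phi$ is not constant on this level set, and the target is not identified.

#### Step 4: The logarithm

Let $N=2k-1$. For $\omega\in\bigwedge^k\mathbb R^N$, let $\Delta_\omega x\in\bigwedge^{k-1}\mathbb R^N$ be the contraction of $\omega$ with $x$. These maps form a linear space of dimension $P=\binom{2k-1}{k}\le4^k$.

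The map of the basis element indexed by a $k$-set $S$ has entries $\pm1$ at the $k$ positions $(S\setminus\{i\},i)$, $i\in S$. Different sets give disjoint supports, and each $(k-1)$-set lies in exactly $k$ of the sets $S$. Thus $\Lambda=I$. Since also $P=M$, we have $\rho=1$.

Given $k-1$ inputs, choose $k$ orthonormal vectors orthogonal to all of them. Their wedge product gives a nonzero $\Delta_\omega$ that vanishes on every input. Hence $n^*\ge k$. ∎

### A.2 Exact thresholds (Proof of Theorem 3.3)

Fix a strip and drop its index. Let $X_k\in\mathbb R^{s\times n}$ contain the $k$-th blocks of the inputs, and let $R_k$ be its row space. Put $z_k=v_k^\top X_k$. The labels of the strip form the matrix $LZ$, where $L=[u_1,\dots,u_r]$ and $Z$ has rows $z_k$.

**Sufficiency.** Let $n\ge s+r-1$. For each $k$, the rows of $X_k$ together with the $z_{k'}$, $k'\ne k$, are the values of $s+r-1$ linearly independent functionals on the inputs. They are almost surely linearly independent. Hence $Z$ has rank $r$, the row space $S$ of $LZ$ equals that of $Z$, and
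$$
S\cap R_k=\operatorname{span}(z_k). \tag{2}
$$
Suppose another Morpho strip gives $L'Z'=LZ$. The $r$ rows of $Z'$ must span $S$, so (2) gives $v_k'=c_kv_k$. Cancelling $Z$ gives $c_ku_k'=u_k$, and the two strips are equal. The recovery algorithm computes the intersections (2), solves for the $v_k$, and then solves for $L$.

**Necessity.** If $n<s+r-1$, there is a nontrivial relation $w^\top X_1=\sum_{k\ne1}c_kz_k$. Replace $v_1$ by $v_1+w$, and replace $u_k$ by $u_k-c_ku_1$ for $k\ne1$. This changes the matrix and preserves all labels.

**Load.** Let $U$ be the column space of one strip. In each of its $r$ blocks, the tangent matrices $\dot uv_k^\top+u_k\dot v^\top$ with $\dot u\in U$ form a space of dimension $r+s-1$. So $\rho\ge r+s-1$.

Conversely, let $n=r+s-1$, and suppose a tangent matrix vanishes on the inputs. Then $\dot LZ+L\dot Z=0$ in each strip. Applying a left inverse of $L$ shows that each $\dot z_k$ lies in $S$. By (2), $\dot v_k=c_kv_k$, and then $\dot u_k=-c_ku_k$. The tangent matrix is therefore zero. Evaluation is injective on $T$, which gives $\dim T_U\le n\dim U$ for every $U$.

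**LoRA.** Let $b$ be a nonzero column of $B$. Changing the matching row of $A$ adds an arbitrary matrix $bw^\top$ to $BA$. Thus $\rho=N$, and fewer than $N$ inputs cannot identify the target. Any $N$ linearly independent inputs do. ∎

### A.3 Sparse factorizations (Proof of Theorem 3.5)

Some row $i$ of $B$ has at most $r$ free entries. By full connectivity, the supports of the corresponding rows of $A$ cover all $N$ columns. Choose a minimal subcover, with $k\le r$ rows.

One of these rows has at least $N/k$ free entries. Varying them produces matrices whose columns are multiples of a single nonzero column of $B$. So $\rho\ge N/k$.

By minimality, each of the $k$ rows covers a column that the others miss, so these rows are linearly independent. Varying the corresponding entries in row $i$ of $B$ produces a $k$-dimensional space supported on row $i$. So $\rho\ge k$. Finally, $\max\{N/k,k\}\ge\max\{N/r,\sqrt N\}$. ∎

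### A.4 One pass of SGD (Proof of Theorem 3.6)

Introduce one more constant $C_0$, and set
$$
\tau=\eta n,\qquad \delta=\tau^2\ell^2\sqrt{d/n},\qquad t_1=\Big\lceil\frac{C_0\ell}{\varepsilon\eta}\Big\rceil,\qquad \tau_1=\eta t_1,\qquad \varepsilon_1=\frac\ell{\tau_1}+\delta .
$$
Choose $C_0,C_\alpha,C_\eta,C_n$ in this order, each large in terms of the earlier ones. Then $\varepsilon_1/\varepsilon$ is as small as we wish, and $t_1\le n/4$. We also have $e^{-\ell}\le\delta/\tau$, $\eta\tau\le\delta$ and $n\ge\ell^8d$.

Below, $C$ and $O(\cdot)$ hide absolute constants independent of these four choices. We discard $O(qn^2)$ events, each of probability at most $e^{-10\ell}$. Their total probability is at most $e^{-\ell}$.

#### Step 0: Two standard tools

*Hypercontractivity* [24, Theorem 5.10]. A polynomial $f$ of degree at most four in Gaussian variables satisfies $\|f\|_{L^k}\le k^2\|f\|_{L^2}$ for $k\ge2$. By Minkowski's inequality, the same holds for vector-valued $f$.

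*Matrix Freedman inequality* [23]. Let $Z_1,\dots,Z_n$ be $d_1\times d_2$ martingale differences with $\|Z_t\|\le R$. Suppose the conditional expectations of $Z_tZ_t^\top$ and $Z_t^\top Z_t$ have norm at most $V$. Then the probability that some partial sum has norm at least $a$ is at most
$$
(d_1+d_2)\exp\Big(-\frac{a^2/2}{nV+Ra/3}\Big).
$$

Suppose now that $d_1,d_2\le2e^\ell$, and that instead of being bounded, $\|Z_t\|$ has conditional $L^k$ norm at most $k^2R$ for all $k\ge2$. Then, outside an event of probability $e^{-10\ell}$,
$$
\max_t\|Z_t\|\le C\ell^2R,\qquad \max_t\Big\|\sum_{i\le t}Z_i\Big\|\le C\big(\sqrt{nV\ell}+\ell^3R\big). \tag{3}
$$
Indeed, Markov's inequality with $k=20\ell$ shows that $\|Z_t\|>ek^2R$ has conditional probability at most $e^{-20\ell}$. Truncate at this level and recenter. This shifts each term by at most $4Re^{-10\ell}$ and does not increase its conditional variances. Freedman's inequality then gives (3).

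#### Step 1: The gradient noise

Write $D=\Delta-W$ and $e=HDx-\nu_0J^\top\xi$. The gradient with respect to $\Delta$ is $ex^\top$, and its conditional mean is $D$. By (1), the part $e_j$ of $e$ in strip $j$ satisfies
$$
\Sigma_j:=\mathbb E[e_je_j^\top\mid\text{past}]\preceq2D_jD_j^\top+\big(\nu_0^2+\|D\|_F^2/K\big)I .
$$

Fix a block $(j,k)$. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $W_{jk}$, and let $(u^*,v^*)$ be a top singular pair. Put
$$
p=\binom uv,\qquad Q=\begin{pmatrix}0&W_{jk}\\W_{jk}^\top&0\end{pmatrix},\qquad \varphi=\frac1{\sqrt2}\binom{u^*}{v^*},
$$
$$
\omega=\tfrac12|p|^2,\qquad b=|v|^2-|u|^2,\qquad \hat p=p/|p|,\qquad \mu=\hat p^\top Q\hat p .
$$
Then $Q\varphi=\sigma_1\varphi$ and $\|Q\|=\sigma_1\le1$. The block gradient $g$ has components $g_u=e_j(x_k^\top v)$ and $g_v=x_k(e_j^\top u)$. Separating its mean gives
$$
p^+=p+\eta\Big[(Q-\omega)p-\frac b2\binom{u}{-v}+\zeta\Big], \tag{4}
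$$
where $\zeta$ is a martingale difference.

Let $\beta=10\sqrt\tau(\lambda+\nu)$. Call a state *regular* if all blocks and strips satisfy
$$
0<|p|\le2,\qquad |b|\le\delta/\tau,\qquad \|\Delta_j\|\le\beta .
$$
In a regular state, $\|\Sigma_j\|\le C\beta^2$ and $\operatorname{tr}\Sigma_j\le Cd$. Since $\beta^2s\le C\tau d$, Hölder's inequality and hypercontractivity bound the conditional $L^{k'}$ norm of $\zeta/|p|$ by $Ck'^2\sqrt{\tau d}$ for all $k'\ge2$.

By (3), as long as the state is regular, $|\zeta|/|p|\le C\ell^2\sqrt{\tau d}$. Moreover, for each bounded predictable sequence of linear maps $A_t$ used below,
$$
\max_t\Big|\eta\sum_{i<t}A_i\frac{\zeta_i}{|p_i|}\Big|\le C\eta\sqrt{\tau dn\ell}=O(\delta). \tag{5}
$$

We also use the *linear process* of the block, obtained by replacing $\Delta$ with $0$ in $e$. It has the form $p^+=M_tp$, where the $M_t$ are i.i.d. and independent of the initialization. It obeys (4) with $\omega$ and $b$ replaced by zero, and the noise bounds above hold for it at every state.

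#### Step 2: Norm and direction

Write (4) as $p^+=|p|(\hat p+\eta f)$. Then $\eta^2|f|^2\le C\eta^2\ell^4\tau d=C\eta\delta^2/\tau^2$. Taylor expansion gives
$$
\log|p^+|=\log|p|+\eta\langle\hat p,f\rangle+O(\eta^2|f|^2),
$$
$$
\mu^+=\mu+2\eta\langle Q\hat p-\mu\hat p,f\rangle+O(\eta^2|f|^2).
$$
Over any interval, the remainders and the terms containing $b$ sum to $O(\delta)$. By (5), so do the noise terms. Thus, for $t\le t'$,
$$
\log\frac{|p_{t'}|}{|p_t|}=\eta\sum_{t\le i<t'}(\mu_i-\omega_i)+O(\delta), \tag{6}
$$
$$
\mu_{t'}-\mu_t=2\eta\sum_{t\le i<t'}|Q\hat p_i-\mu_i\hat p_i|^2+O(\delta)\ \ge\ -C\delta . \tag{7}
$$
For SGD, these hold from a regular time up to and including the first irregular time. For a linear process with a given starting point, they hold throughout, with $\omega_i$ replaced by zero.

#### Step 3: The initial phase

Let $B_t=M_{t-1}\cdots M_0$. First start the linear process at $\varphi_0=(0;v^*)$, and put $\psi_t=(1+\eta\sigma_1)^{-t}B_t\varphi_0$. Since $\mu\le\sigma_1$, (6) gives $|\psi_t|\le2$.

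The sequence $\langle\varphi,\psi_t\rangle$ is a martingale starting at $1/\sqrt2$. Stopped when $|\psi_t|>2$, its increments have the form in (5). Hence $\langle\varphi,\psi_{t_1}\rangle\ge1/2$.

Now start at the actual initialization $p_0=(0;v_0)$. Given the examples, $\langle\varphi,B_{t_1}p_0\rangle$ is a centered Gaussian with standard deviation at least $\alpha|\langle\varphi,B_{t_1}\varphi_0\rangle|$. Outside discarded events,
$$
|B_{t_1}p_0|\ge\alpha\,e^{\sigma_1\tau_1-C\ell},\qquad |p_0|\le\alpha e^{C\ell}. \tag{8}
$$
By (6) and (7), $\log(|B_{t_1}p_0|/|p_0|)\le\tau_1(\mu_{t_1}+C\delta)+C\delta$. So the linear process has $\mu_{t_1}\ge\sigma_1-C\varepsilon_1$.

We transfer this to SGD. For every fixed $p$,
$$
\mathbb E|M_tp|^2\le\big((1+\eta)^2+C\eta^2\tau d\big)|p|^2\le(1+3\eta)|p|^2.
$$
By Markov's inequality, all products of consecutive $M_t$ before time $t_1$ have norm at most $\mathcal B=e^{C(\ell+\tau_1)}$. We take $C$ large enough that $|p_0|\le\mathcal B\alpha$ as well. Markov's inequality also gives $\|H_t\|\,|x_t|^2\le e^{C\ell}$ for every example.

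Let $\pi_t$ be the largest $|p_t|$ over all blocks. An SGD step differs from $M_tp_t$ by at most
$$
\eta\|H_t\|\,|x_t|^2\,\|\Delta_t\|_F\,|p_t|\le\eta e^{C\ell}\pi_t^3 .
$$
If $\pi_i\le2\mathcal B^2\alpha$ for all $i<t\le t_1$, then, since $C_\alpha$ is large,
$$
|p_t-B_tp_0|\le\tau_1\mathcal B\,e^{C\ell}(2\mathcal B^2\alpha)^3\le\alpha^2 .
$$
This implies $\pi_t\le2\mathcal B^2\alpha$ and closes the induction. By (8), the relative error at time $t_1$ is at most $\alpha e^{C\ell}\le\delta$. Thus every block of SGD satisfies
$$
\alpha^2\le|p_{t_1}|\le\sqrt\alpha,\qquad \mu_{t_1}\ge\sigma_1-C\varepsilon_1 . \tag{9}
$$
In particular, the state at time $t_1$ is regular.

#### Step 4: The state remains regular

Start the martingales at $t_1$ and stop them at the first irregular time. The following estimates hold up to and including that time, and they show that it does not occur.

**Block sizes.** By (7) and (9), $\mu_t=\sigma_1-O(\varepsilon_1)$. Define $\tilde\omega_{t_1}=\omega_{t_1}$ and
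$$
\log\tilde\omega_{t+1}=\log\tilde\omega_t+2\eta(\mu_t-\omega_t). \tag{10}
$$
By (6), $\omega_t=\tilde\omega_t(1+O(\delta))$. The increment in (10) is therefore $2\eta(\sigma_1-\tilde\omega_t+O(\varepsilon_1))$.

Outside an interval $[\sigma_1-C\varepsilon_1,\sigma_1+C\varepsilon_1]$, the variable $\tilde\omega$ moves towards that interval, and its logarithm changes by at least $\eta\varepsilon_1$ per step. One step changes $\tilde\omega$ by $O(\eta)$. Since $\omega_{t_1}\le\alpha$, we get $0<\omega_t\le\sigma_1+O(\varepsilon_1)$, and hence $0<|p_t|<2$.

**Balance.** The diagonal gauge symmetry gives $u^\top g_u=v^\top g_v$ for each example. So $|b^+-b|\le\eta^2|g|^2$, and
$$
|b_t|\le\alpha+C\delta^2/\tau<\delta/\tau.
$$

**Strip norms.** Bounding the blocks separately would only give $\|\Delta_j\|=O(\sqrt r)$, which would lead back to $n\gtrsim N$. Instead, fix strip $j$ and define, for each of its blocks,
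$$
\bar v_{k,t_1}=0,\qquad \bar v_k^+=(1-\eta|v_k|^2)\bar v_k+\eta v_k .
$$
One step increases $|\bar v_k|$ by at most
$$
\eta\big(|v_k|-|v_k|^2|\bar v_k|\big)\le\eta\min\{2,\,1/(4|\bar v_k|)\}.
$$
Hence $|\bar v_k|\le2\sqrt\tau$ throughout.

Let $Y$ be the $m\times r$ matrix with columns $u_k-W_{jk}\bar v_k$, and let $z=(v_k^\top x_k)_k\in\mathbb R^r$. Then $\|Y_{t_1}\|\le1$ and
$$
Y^+=Y\operatorname{diag}(1-\eta|v_k|^2)+\eta Z,\qquad Z=\mathbb E[e_jz^\top\mid\text{past}]-e_jz^\top .
$$
By Hölder's inequality and hypercontractivity, the two conditional variances of $Z$ have norms at most $Cr\|\Sigma_j\|$ and $C\operatorname{tr}\Sigma_j$. So (3) applies with $V=C\beta^2d$ and $R=Cd$. The sums $S_t=\eta\sum_{t_1\le i<t}Z_i$ satisfy
$$
\|S_t\|\le C\eta\big(\beta\sqrt{nd\ell}+\ell^3d\big)\le C\beta\delta/\tau .
$$
The recursion gives $\|Y_{t+1}-S_{t+1}\|\le\|Y_t-S_t\|+4\eta\|S_t\|$. Therefore $\|Y_t\|\le1+C\beta\delta$.

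With block-diagonal matrices on the right,
$$
\Delta_j=W_j\operatorname{diag}(\bar v_kv_k^\top)+Y\operatorname{diag}(v_k^\top).
$$
Thus
$$
\|\Delta_j\|\le4\lambda\sqrt\tau+2+C\beta\delta<\beta .
$$
The state is therefore regular from time $t_1$ to time $n$.

#### Step 5: The oracle inequality

By (9) and (10), $\tilde\omega$ enters the interval of Step 4 within $C\log(1/\alpha)/(\eta\varepsilon_1)$ steps. This is at most $n/4$, because $C_\eta$ is large. For all $t\ge n/2$, both $\omega_t$ and $\mu_t$ equal $\sigma_1+O(\varepsilon_1)$.

The best rank-one approximation of the block has squared error $\|W_{jk}\|_F^2-\sigma_1^2$. Since $|u||v|\le\omega$ and $u^\top W_{jk}v=\omega\mu$, the excess error is
$$
|u|^2|v|^2-2u^\top W_{jk}v+\sigma_1^2\le(\omega-\mu)^2+\sigma_1^2-\mu^2=O(\varepsilon_1),
$$
which is at most $\varepsilon$. Summing over the blocks proves (a).

#### Step 6: The rate under a gap

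Assume $\sigma_1-\sigma_2\ge\varepsilon$. For $t\ge t_1$,
$$
1-\langle\varphi,\hat p\rangle^2\le(\sigma_1-\mu)/\varepsilon\le1/2.
$$
Hence $w=p/\langle\varphi,p\rangle-\varphi$ is orthogonal to $\varphi$ and has norm at most one. The Taylor expansion of Step 2, applied to $w$, gives
$$
w_{t+1}=w_t+\eta(Q-\sigma_1)w_t+(s_{t+1}-s_t),
$$
where the accumulated error $s_t$ lies in $\varphi^\perp$, with $s_{t_1}=0$ and $|s_t|=O(\delta)$.

On $\varphi^\perp$, the eigenvalues of $Q-\sigma_1$ lie in $[-2,-\varepsilon]$. So
$$
|w_{t+1}-s_{t+1}|\le(1-\eta\varepsilon)|w_t-s_t|+C\eta\delta .
$$
For $t\ge n/2$ it follows that $|w_t|=O(\delta/\varepsilon)$, and hence $\mu_t=\sigma_1(1-O(\delta/\varepsilon))$.

Put $a_t=\log(\tilde\omega_t/\sigma_1)$. By Step 5 and $\sigma_1\ge\varepsilon$, we have $|a_t|\le1$ for $t\ge n/2$. Equation (10) becomes
$$
a_{t+1}=a_t-2\eta\sigma_1\big(e^{a_t}-1+O(\delta/\varepsilon)\big).
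$$
Thus $|a_{t+1}|\le(1-\eta\sigma_1)|a_t|+C\eta\sigma_1\delta/\varepsilon$, and $|a_n|=O(\delta/\varepsilon)$.

At time $n$ we therefore have $\hat p=\pm\varphi+O(\delta/\varepsilon)$ and $\omega=\sigma_1(1+O(\delta/\varepsilon))$. Hence
$$
\|uv^\top-\sigma_1u^*v^{*\top}\|_F=O(\delta/\varepsilon).
$$
Squaring, summing over the blocks and substituting the value of $\delta$ proves (b). ∎

### A.5 Lower bounds (Proof of Theorem 3.7)

**(a)** Condition on the inputs and readouts. The evaluation map on $T_0$ has rank at most $n\min\{K,\dim U\}$. The projection of $W$ onto its kernel is a centered Gaussian independent of the labels. Its whole variance contributes to the error of any learner, which gives the bound.

**(b)** Condition on the examples, and let $\Pi$ project onto the orthogonal complement of the inputs. The reflection $O=I-2\Pi$ fixes every input. By equivariance, $\hat\Delta$ and $\hat\Delta O$ have the same law, so $\hat\Delta\Pi$ is symmetric about zero. The parallelogram identity gives
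$$
\mathbb E\big[\|(\hat\Delta-W)\Pi\|_F^2\ \big|\ \text{examples}\big]\ge\|W\Pi\|_F^2.
$$
Finally, $\mathbb E\Pi=(1-n/N)I$ for Gaussian inputs. ∎
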